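\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}

\title{Invariant Measures Selected by Sample-Wise Constrained Generation of Noisy Chaotic Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generative models of chaotic trajectories whose samples must pass a residual test against a numerical solver. At the population level, constrained likelihood training draws its feasible samples from the data law conditioned on passing the test. We determine the long-time statistics of these samples when the data are orbits of a $C^{1+\alpha}$ map observed with vanishing Gaussian noise. If the tolerance is much smaller than the noise, and above an explicit lower threshold, conditioning penalizes each orbit exponentially in a regularized sum of its positive Lyapunov exponents. On a mixing hyperbolic attractor, the samples then follow the equilibrium state of $-2\log J^u$, where $J^u$ is the unstable Jacobian. The data follow the physical measure, which is the equilibrium state of $-\log J^u$. Unless all periodic orbits have the same expansion rate, the two measures are mutually singular, and for white noise and the mean-square test a bias occurs at all but finitely many tolerance-to-noise ratios below the typical one. Without hyperbolicity, we derive a variational principle from a large deviation assumption. We also show that one non-expanding periodic orbit, with polynomial data mass near it, drives the positive Lyapunov exponents of the samples to zero. Finally, imposing the same binary constraint conditionally on a noisy copy of the sample removes the bias of the population optimum, uniformly in the horizon.
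\end{abstract}

\section{Introduction}

An emulator of a chaotic system has two tasks. Each trajectory should obey the governing equations from one step to the next, and time averages should reproduce the physical invariant measure \cite{jiang,melo}. Huan, Lu and Aeron \cite{huan} propose to meet both by maximizing likelihood subject to a lower bound on the probability that a sample has a small solver residual. They bound the total variation between the output of their Primal-Dual Flow Matching (PDFM) algorithm and the optimum of this problem. That leaves a question about the optimum itself: \emph{does it have the right long-time statistics?}

One might expect so when the data are nearly clean, since the clean law is feasible and every training sample is close to a true orbit. We show that the answer is negative and identify the statistics that appear instead. The solver amplifies noise more along unstable orbits, so noisy copies of those orbits pass the test less often. The effect depends on the ratio of tolerance to noise, and it does not disappear when both tend to zero.

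\paragraph{Related work:} With a fixed number of residuals, conditioning on a small residual produces the co-area or Fixman determinant \cite{fixman}. Xu et al.\ \cite{xu} study this factor in physics-constrained generation, and Bien et al.\ \cite{bien} show that residual penalties favor states at which the residual is insensitive. These are the closest results we know. Long-time statistics require estimates that are uniform in the horizon, and we know of no earlier identification of the resulting invariant measure. Appendix~\ref{app:related} gives further references.

For data consisting of orbits with small Gaussian errors, our \textbf{main contributions} are as follows.
\begin{enumerate}[leftmargin=*]
\item For any $C^{1+\alpha}$ map and any $L_p$ residual test, we compute the acceptance probability of every orbit up to a subexponential factor, for tolerances between roughly $\sigma^{1+\alpha}$ and $o(\sigma)$, where $\sigma$ is the noise level (Theorem~\ref{thm:accept}). We deduce a variational principle for the generated statistics under a large deviation assumption (Theorem~\ref{thm:var}), and a condition under which the samples lose all their chaos (Theorem~\ref{thm:zero}).
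\item For mixing hyperbolic attractors we identify the generated invariant measure and characterize when it is the physical one. We do so for tight tolerances (Theorem~\ref{thm:two}) and, with white noise and $p=2$, for every fixed tolerance-to-noise ratio other than the critical one (Theorem~\ref{thm:all}).
\item We give a population objective that uses the same membership oracle and whose optimum has the correct statistics in the small-noise limit. It replaces the single dual variable by a function of a late state of the interpolant (Theorem~\ref{thm:local}).
\end{enumerate}

\section{Constrained Generation Setup}

Let $F:\R^d\to\R^d$ be one step of the solver, and let $T$ be the horizon. Put $n=dT$ and $N=d(T+1)$. A data sample is
\begin{equation}\label{eq:data}
y=(y_0,\dots,y_T),\qquad y_i=x_i+\sigma\xi_i,\qquad x_i=F^i(x),\qquad x\sim\mu .
\end{equation}
We write $Q$ for the joint law of $(x,\xi)$ and for the law of $y$.

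\begin{assumption}\label{ass:main}
$\|DF\|_\op\le L$ and $\|DF(u)-DF(u')\|_\op\le H|u-u'|^\alpha$ for some $\alpha\in(0,1]$. The probability measure $\mu$ is supported on a compact set $K$ with $F(K)\subset K$. The noise $\xi\sim\mathcal N(0,\Gamma)$ on $\R^N$ is independent of $x$, and $\gamma^{-1}I\preceq\Gamma\preceq\gamma I$ with $\gamma$ independent of $T$.
\end{assumption}

The noise may be correlated in space and time. It can represent measurement error. With clean data, it can represent the terminal Gaussian smoothing built into the flow-matching path of \cite{lipman}. A map of a closed manifold fits the assumption after we embed the manifold in $\R^d$, precompose with the nearest-point retraction, and apply a cutoff. This adds only Lyapunov exponents equal to $-\infty$.

Fix $p\in[1,\infty]$ and let $\|r\|=(n^{-1}\sum_{j=1}^n|r^{(j)}|^p)^{1/p}$ be the normalized norm on $\R^n$, with the maximum for $p=\infty$. As in \cite{huan}, the constraint set is
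\[
\C=\{y:\|r(y)\|\le\tau\},\qquad r_i(y)=y_{i+1}-F(y_i),\quad 0\le i<T,
\]
and for $b\in(0,1)$ the population problem is
\begin{equation}\label{eq:opt}
\operatorname*{minimize}_P\ \KL(Q\|P)\quad\text{s.t.}\quad P(\C)\ge b.\tag{OPT}
\end{equation}
Its solution is $P^*=Q$ if $Q(\C)\ge b$. Otherwise, by \cite[Lemma 2.2]{huan},
\begin{equation}\label{eq:pstar}
P^*=b\,Q(\cdot\mid\C)+(1-b)\,Q(\cdot\mid\C^c).
\end{equation}
In both cases the feasible samples have law $Q_\C:=Q(\cdot\mid\C)$. This is also the law produced by rejection sampling.

\subsection{Problem Regimes and Statistics}

The statistics of a sample are its empirical measure and its finite-time sum of positive Lyapunov exponents,
\[
m_T(y)=\frac1T\sum_{i<T}\delta_{y_i},\qquad
\chi_T(y)=\frac1T\sum_{j=1}^d\log^+ \mathsf s_j\big(DF(y_{T-1})\cdots DF(y_0)\big),
\]
where $\mathsf s_j$ denotes singular values. We write $m_T(x)$ for the empirical measure of the clean orbit and $S_Tf=\sum_{i<T}f\circ F^i$. For an invariant probability measure $\nu$ on $K$, $h(\nu)$ is its entropy and $\chi(\nu)$ is the $\nu$-average of the sum of the positive Lyapunov exponents.

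Some results use uniform hyperbolicity.

\begin{assumption}\label{ass:hyp}
$F|_K$ is a topologically mixing hyperbolic attractor of a $C^2$ diffeomorphism, or a $C^2$ expanding map of a closed connected manifold, and $\mu$ is its physical (SRB) measure. We write $\psi=\log J^u=\log|\det DF|_{E^u}|$.
\end{assumption}

Let $\rho=\tau/\sigma$ and $\ell=\log(2+1/\rho)$. Limits are taken along sequences $(T,\sigma,\tau,\Gamma)$ with $T\to\infty$ and $\rho$ bounded. A sequence is \emph{admissible} if
\[
\text{(R1)}\quad \sigma^\alpha\ell^2/\rho\to0,\qquad\text{or}\qquad
\text{(R2)}\quad \text{Assumption~\ref{ass:hyp} holds and }\sigma\ell\to0 .
\]
No relation between $T$ and $\sigma$ is required. For fixed $\rho$, (R1) only asks that $\sigma\to0$. Condition (R2) allows $\tau=\sigma^k$ for every $k\ge1$.

\section{Statistics of Feasible Samples for Smooth Dynamics}

Let $w(x)=Q(\C\mid x)$. Under $Q_\C$, the clean initial state has law $w(x)\mu(dx)/Q(\C)$, so the task is to compute $w$. Define the linearized residual $B=B_T(x):\R^N\to\R^n$ and its regularized log-determinant by
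\[
(B\xi)_i=\xi_{i+1}-DF(x_i)\xi_i,\qquad D_T^s(x)=\tfrac12\log\det(s^2I+BB^\top),\quad s\ge0 .
\]
Let $v=(2\pi)^{-n/2}(\det\Gamma)^{-1/2}\operatorname{vol}\{r:\|r\|\le\rho\}$. This number does not depend on $x$.

\begin{theorem}\label{thm:accept}
Under Assumption~\ref{ass:main}, along every admissible sequence with $\rho\to0$,
\[
\sup_{x\in K}\big|\log w(x)-\log v+D_T^\rho(x)\big|=o(T).
\]
\end{theorem}

The norm and the noise covariance enter only through $v$, which cancels on conditioning. The next lemma, a form of the Thouless formula (cf.\ \cite{deninger}), interprets the remaining term.

\begin{lemma}\label{lem:thouless}
Under Assumption~\ref{ass:main}, for each $s>0$ there is a H\"older function $\varphi_s$ on $K$ with $\sup_{T,x}|D_T^s(x)-S_T\varphi_s(x)|<\infty$. For every invariant $\nu$, $\int\varphi_s\,d\nu$ decreases to $\chi(\nu)$ as $s\downarrow0$.
\end{lemma}

A tight test therefore charges each orbit for its instability. The feasible samples trade this charge against rarity in the data.

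\begin{theorem}\label{thm:var}
Let Assumption~\ref{ass:main} hold, and suppose that the laws of $m_T(x)$ under $\mu$ satisfy a large deviation principle with rate function $I$. With $\nu$ ranging over invariant measures, put
\[
\kappa=\inf_\nu\,\{I(\nu)+\chi(\nu)\},\qquad \mathcal M_\varepsilon=\{\nu:I(\nu)+\chi(\nu)\le\kappa+\varepsilon\}.
\]
For every $\varepsilon>0$ there is $\rho_0>0$ such that for each fixed $\rho\in(0,\rho_0)$, as $T\to\infty$ and $\sigma\to0$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\limsup|T^{-1}\log(Q(\C)/v)+\kappa|\le\varepsilon$;
\item $W_1(m_T(y),\mathcal M_\varepsilon)\to0$ in $Q_\C$-probability;
\item $Q_\C(\chi_T(y)\le\kappa+\varepsilon)\to1$.
\end{enumerate}
\end{theorem}

The data concentrate on minimizers of $I$, whereas feasible samples concentrate on near-minimizers of $I+\chi$. By compactness, a large deviation principle always holds along a subsequence of horizons \cite[Lemma 4.1.23]{dz}, and the theorem applies along that subsequence. The next result does not use this assumption.

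\begin{theorem}\label{thm:zero}
Let Assumption~\ref{ass:main} hold. Suppose that $x^\circ\in K$ is a periodic point whose multipliers all have modulus at most $1$, and that $\mu\{|x-x^\circ|\le t\}\ge ct^k$ for some $c,k>0$ and all small $t$. If (R1) holds and $\rho\to0$, then $\chi_T(y)\to0$ in $Q_\C$-probability.
\end{theorem}

This can happen even when $\mu$-almost every orbit has a positive exponent; see Sec.~\ref{sec:examples}. The proofs for this section are in Appendices~\ref{app:det}--\ref{app:general}.

\section{The Generated Measure on Hyperbolic Attractors}

\subsection{Tight Tolerances}

Under Assumption~\ref{ass:hyp}, each H\"older function $f$ has a unique \emph{equilibrium state}, the invariant measure maximizing $h(\nu)+\int f\,d\nu$. The physical measure $\mu$ is the equilibrium state of $-\psi$. Let $\mu_2$ be the equilibrium state of $-2\psi$. We call the system \emph{homogeneous} if $\psi$ has the same average on all periodic orbits.

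\begin{theorem}\label{thm:two}
Let Assumptions~\ref{ass:main} and~\ref{ass:hyp} hold, and let $T\to\infty$, $\rho\to0$ and $\sigma\ell\to0$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $\eta>0$ there is $c>0$ such that, eventually along the sequence,
\[
Q_\C\big(W_1(m_T(y),\mu_2)>\eta\ \text{ or }\ \chi_T(y)>\chi(\mu_2)+\eta\big)\le e^{-cT}.
\]
\item $T^{-1}\log(Q(\C)/v)\to h(\mu_2)-2\chi(\mu_2)$.
\item $\mu_2=\mu$ if and only if the system is homogeneous. Otherwise $\mu_2\perp\mu$ and
\[
h(\mu_2)<\chi(\mu_2)<\chi(\mu)=h(\mu).
\]
In either case, $\chi(\mu_2)$ is at most twice the average of $\psi$ over any periodic orbit.
\end{enumerate}
\end{theorem}

The factor $2$ has a simple reading. The data follow a given orbit segment with probability about $e^{-S_T\psi}$, and the test accepts a noisy copy with relative probability about $e^{-S_T\psi}$. Conditioning thus squares the probabilities of long itineraries. The conclusion passes to trained models.

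\begin{corollary}\label{cor:model}
In the setting of Theorem~\ref{thm:two}, suppose that the system is not homogeneous, and fix $0<\eta<W_1(\mu,\mu_2)$. Let $\mathcal G=\{y\in\C:W_1(m_T(y),\mu)\le\eta\}$. There is $c>0$ such that, eventually, every probability measure $P$ satisfies
\[
P(\mathcal G)\le\|P-P^*\|_{\mathrm{TV}}+e^{-cT},\qquad
P(\mathcal G)\le\frac{\KL(P\|Q_\C)+\log2}{cT}.
\]
\end{corollary}

The set $\mathcal G$ consists of the samples that are both feasible and statistically correct. In this regime, a total variation guarantee such as \cite[Theorem 4.5]{huan} bounds their probability from \emph{above}, up to $e^{-cT}$.

\subsection{Tolerances Comparable to the Noise}

The bias does not require a tight test.

\begin{theorem}\label{thm:all}
Let Assumptions~\ref{ass:main} and~\ref{ass:hyp} hold with $\Gamma=I$ and $p=2$, and put $\rho_c^2=1+d^{-1}\int\|DF\|_{\mathrm F}^2\,d\mu$. Fix $\rho>0$, and let $T\to\infty$ and $\sigma\to0$.
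\begin{enumerate}[label=(\alph*),nosep]
\item If $\rho>\rho_c$, then $Q(\C)\to1$ and $m_T(y)\to\mu$ in $Q_\C$-probability.
\item If $\rho<\rho_c$, then $Q(\C)\to0$. For some $s=s(\rho)>0$, $m_T(y)$ converges in $Q_\C$-probability to the equilibrium state $\nu_s$ of $-\psi-\varphi_s$.
\item If the system is not homogeneous, then $\nu_{s(\rho)}\perp\mu$ for all but finitely many $\rho\in(0,\rho_c)$.
\end{enumerate}
\end{theorem}

The quantity $\sigma\rho_c$ is the typical residual of the data. For a non-homogeneous system, the bias therefore begins at the tolerance where the constraint in \eqref{eq:opt} becomes active. The proofs for this section are in Appendix~\ref{app:hyp}.

\section{A Conditional Constraint with the Correct Statistics}

Problem \eqref{eq:opt} can raise $P(\C)$ by moving mass from one orbit to another. We prevent this by fixing the law of a coarse version of the sample. Choose $\bar\sigma\ge\sigma$ and let $z=y+\bar\sigma g$, with $g$ an independent standard Gaussian. Up to scaling, $z$ is the linear flow-matching interpolant at time $1/(1+\bar\sigma)$. Let $P_z$ solve \eqref{eq:opt} with $Q(\cdot\mid z)$ in place of $Q$, and define
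\[
P^{\mathrm{loc}}=\int P_z\,Q(dz).
\]
With $q_z=Q(\C\mid z)$, the optimal dual variable of \cite[Lemma 2.2]{huan} becomes the function $\lambda(z)=[(1-q_z)/(1-b)-q_z/b]_+$.

\begin{theorem}\label{thm:local}
Under Assumption~\ref{ass:main}, for all $T\ge1$, $\tau>0$ and $\bar\sigma\ge\sigma>0$, we have $P^{\mathrm{loc}}(\C)\ge b$. Moreover, there is a coupling of $y\sim P^{\mathrm{loc}}$ and $x\sim\mu$ such that
\[
\E\Big[\frac1T\sum_{i=0}^T|y_i-F^i(x)|^2\Big]\le C\bar\sigma^2\ell,
\]
where $C$ depends only on $d$, $L$ and $\gamma$.
\end{theorem}

Hence time averages of $1$-Lipschitz observables have mean error $O(\bar\sigma\sqrt\ell)$ at every horizon. With $\bar\sigma=O(\sigma)$, this gives $m_T(y)\to\mu$ in $P^{\mathrm{loc}}$-probability in all regimes of Theorems~\ref{thm:two} and~\ref{thm:all}. The proof is in Appendix~\ref{app:local}.

\section{Examples}\label{sec:examples}

\textbf{An analytic expanding map.} For $0<a<1$, the map $f(\zeta)=\zeta(\zeta+a)/(1+a\zeta)$ of the unit circle preserves arc length, and
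\[
|f'(e^{i\omega})|=\frac{2+2a\cos\omega}{|1+ae^{i\omega}|^2}>1 .
\]
Integration gives $\chi(\mu)=\log(1+\sqrt{1-a^2})$. The fixed point $\zeta=1$ has multiplier $2/(1+a)$, so Theorem~\ref{thm:two}(c) gives $\chi(\mu_2)\le2\log(2/(1+a))$. At $a=0.8$, the true exponent is about $0.47$ and the generated one is below $0.22$. Their ratio $\chi(\mu_2)/\chi(\mu)$ tends to zero as $a\to1$.

\textbf{Intermittent and conservative systems.} For $0<\alpha<1$, consider the circle map $x\mapsto x+x|2x|^\alpha \bmod 1$, $x\in[-\frac12,\frac12]$. It has an ergodic invariant probability equivalent to Lebesgue measure \cite{thaler}, so almost every orbit has a positive exponent. Theorem~\ref{thm:zero} applies to Lebesgue-distributed initial states with $x^\circ=0$, and the exponent of the feasible samples tends to zero. The theorem also applies to any smooth area-preserving map of a closed surface with an elliptic periodic point, with $\mu$ the normalized area.

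\section{Conclusion}

For noisy chaotic data, conditioning on a residual test selects an invariant measure of its own. On a hyperbolic attractor with a tight test, that measure is the equilibrium state of $-2\log J^u$, and it is physical only for homogeneous systems. Imposing the constraint conditionally on a late interpolant state restores the physical statistics of the population optimum. Soft penalties and limitations are discussed in Appendix~\ref{app:discussion}.

\appendix

\section{Related work}\label{app:related}

\subsection{Constrained Generation}
The conditional law $Q_\C$ is the target of training-time methods \cite{huan} and of inference-time methods \cite{ppr}. Xu et al.\ \cite{xu} argue that residual conditioning gives the correct posterior in PDE inverse problems. This is consistent with our results. There the constraint expresses information about an unknown state, whereas here it is applied to a noisy copy of an orbit that already solves the equations. In reward fine-tuning, holding an earlier state of the sampler fixed is known to alter the terminal tilt, and this is treated as an error to remove \cite{adjoint}. Theorem~\ref{thm:local} uses the same effect on purpose.

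\subsection{Dynamical Systems}
The equilibrium states of $-\beta\log J^u$ and their large deviations are classical \cite{bowen,ruelle,kifer,young}. Lyapunov weighted dynamics \cite{tk} introduces such tilts deliberately, to find rare orbits. Deninger \cite{deninger} expresses the Fuglede--Kadison determinant of the linearized residual of an invertible cocycle through its positive exponents. We give an elementary proof of the version needed here. The eigenvalue count in Lemma~\ref{lem:det}(iii) follows the idea of Craig and Simon \cite{cs}. Chandramoorthy and Wang \cite{cw} find nonphysical statistics in shadowing orbits, by a different mechanism.

\section{Notations and Standard Tools}

Euclidean norms are written $|\cdot|$. Unless stated otherwise, constants $c,C>0$ depend only on the system, on $\gamma$ and on an upper bound for $\rho$. All $o(T)$ terms are uniform in $x\in K$. We put
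\[
A_i=DF(x_i),\quad M_i=A_{i-1}\cdots A_0,\quad \Sigma=BB^\top,\quad Z=B\xi,\quad w_0(x)=\PP(\|Z\|\le\rho\mid x),
\]
with $M_0=I$. Note that $\|B\|_\op\le1+L$.

For a closed symmetric convex set $A$ we use the following facts.
\begin{enumerate}[label=(G\arabic*),nosep]
\item For linear functionals $f_j$, $\PP(\xi\in A,\ |f_j(\xi)|\le a_j\ \forall j)\ge\PP(\xi\in A)\prod_j\PP(|f_j(\xi)|\le a_j)$ \cite{khatri,sidak}.
\item If $Z'$ is independent of the centered Gaussian $Z$, then $\PP(Z+Z'\in A)\le\PP(Z\in A)$ \cite{anderson}.
\item For $t\ge1$, $\PP(\xi\in tA)\le t^N\PP(\xi\in A)$, by a change of variables.
\item $\PP(|\xi|^2>u)\le2^{N/2}e^{-u/(4\gamma)}$, by Markov's inequality.
\end{enumerate}

If $m_T(x)$ satisfies a large deviation principle with rate $I$, Varadhan's lemma \cite[Sec.~4.3]{dz} gives, for continuous $f$ and a closed set $\mathcal A$ of measures,
\begin{equation}\label{eq:varadhan}
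\limsup\frac1T\log\int_{\{m_T(x)\in\mathcal A\}}e^{-S_Tf}d\mu\le-\inf_{\nu\in\mathcal A}\Big\{I(\nu)+\int f\,d\nu\Big\}.
\end{equation}
When $\mathcal A$ is the whole space, the limit exists and equality holds. Also $I=\infty$ off the invariant measures, because $\int(f\circ F-f)\,dm_T(x)=O(1/T)$.

Under Assumption~\ref{ass:hyp} we use three classical facts \cite{bowen,ruelle,kifer,young}.
\begin{enumerate}[label=(H\arabic*),nosep]
\item There are a continuous invariant splitting $\R^d=E^u\oplus E^s$ over $K$ and $\vartheta<1$ such that $DF^k|_{E^s}$ and $(DF^k|_{E^u})^{-1}$ have norm at most $C\vartheta^k$. The function $\psi$ is H\"older, and $\chi(\nu)=\int\psi\,d\nu$.
\item Equilibrium states of H\"older functions are unique and ergodic. Two of them coincide exactly when the difference of the functions has the same average on all periodic orbits.
\item The large deviation principle holds with the lower semicontinuous rate $I=\chi-h$ on invariant measures, and $\mu$ is its only zero.
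\end{enumerate}
By \eqref{eq:varadhan} and compactness, these facts imply the following. If $f$ is H\"older, $\nu$ is the equilibrium state of $-\psi-f$, and $\eta>0$, then for some $c>0$ and all large $T$,
\begin{equation}\label{eq:tilt}
\int_{\{W_1(m_T(x),\nu)\ge\eta\}}e^{-S_Tf}d\mu\le e^{-cT}\int e^{-S_Tf}d\mu .
\end{equation}

\section{Proofs for the Determinant Estimates}\label{app:det}

\begin{lemma}\label{lem:det}
For any matrices $A_i$ of norm at most $L$:
\begin{enumerate}[label=(\roman*),nosep]
\item $D_T^0=\frac12\log\det\sum_{i=0}^TM_i^\top M_i\ge\sum_j\log^+\mathsf s_j(M_T)\ge0$.
\item Along an orbit, $D^s_{T+T'}(x)\le D^s_T(x)+D^s_{T'}(F^Tx)$ for $s\ge0$.
\item For $0<s<1$, $0\le s\,\partial_sD_T^s\le n\big(s+2\log(1+L)/\log(1/s)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The last $T$ block columns of $B$ form a unit lower triangular matrix $U$. The kernel of $B$ is $\{(M_iu)_i:u\in\R^d\}$. Hence $B=U[-V\ \ I]$, where $V$ stacks $M_1,\dots,M_T$. Therefore
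\[
\det\Sigma=\det(I+VV^\top)=\det(I+V^\top V)\ge\det(I+M_T^\top M_T).
\]

(ii) The two diagonal blocks of $\Sigma$ are the matrices $\Sigma$ of the two subsegments. Apply Fischer's determinant inequality.

(iii) Let $t_j\le(1+L)^2$ be the eigenvalues of $\Sigma$, so that $s\,\partial_sD_T^s=\sum_js^2/(s^2+t_j)$. By (i), $\prod_jt_j\ge1$. Thus at most $2n\log(1+L)/\log(1/s)$ eigenvalues are below $s$. Each of these contributes at most $1$, and each of the others at most $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thouless}]
Let $G_T(x)$ be the upper left $d\times d$ block of $(s^2I+\Sigma)^{-1}$, and put $D_0^s=0$. The Schur complement formula gives
\[
D_T^s(x)-D_{T-1}^s(Fx)=-\tfrac12\log\det G_T(x).
\]
Put $c_s=s^2+(1+L)^2$ and $q=1-s^2/c_s<1$, and expand
\[
(s^2I+\Sigma)^{-1}=c_s^{-1}\sum_{k\ge0}\big(I-(s^2I+\Sigma)/c_s\big)^k .
\]
The matrix $\Sigma$ is block tridiagonal. So the upper left block of the $k$th power depends only on $A_0,\dots,A_k$, and it is the same for all $T>k$. This block has norm at most $q^k$ and $\alpha$-H\"older constant at most $C_s^{k+1}$ in $x$. Hence $G_T=G_\infty+O_s(q^T)$. Summing $\min\{2q^k,C_s^{k+1}|x-x'|^\alpha\}$ over $k$ shows that $G_\infty$ is H\"older with some positive exponent. All these matrices have spectrum in $[c_s^{-1},s^{-2}]$, where $\log\det$ is Lipschitz. Set $\varphi_s=-\frac12\log\det G_\infty$. Telescoping gives the first assertion.

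For invariant $\nu$, Lemma~\ref{lem:det}(ii) gives $\int\varphi_s\,d\nu=\inf_TT^{-1}\int D_T^s\,d\nu$. This is increasing in $s$. Exchanging the infima over $s$ and $T$ gives
\[
\lim_{s\downarrow0}\int\varphi_s\,d\nu=\inf_T\frac1T\int D_T^0\,d\nu=\lim_T\frac1T\int D_T^0\,d\nu .
\]
We now use the one-sided multiplicative ergodic theorem \cite{ruelle79}. For $\nu$-almost every $x$, it gives $T^{-1}\log\mathsf s_j(M_T)\to\lambda_j(x)\in[-\infty,\infty)$ and an orthonormal basis $(e_j)$ with $T^{-1}\log|M_Te_j|\to\lambda_j(x)$. Lemma~\ref{lem:det}(i) and Hadamard's inequality yield
\[
\sum_j\log^+\mathsf s_j(M_T)\le D_T^0\le\frac12\sum_j\log\sum_{i=0}^T|M_ie_j|^2 .
\]
After division by $T$, both sides tend to $\sum_j\lambda_j^+(x)$. Bounded convergence completes the proof.
\end{proof}

\begin{lemma}\label{lem:hyp}
Under Assumption~\ref{ass:hyp}, $B$ has a right inverse $R$ whose operator norm is at most a constant $C_0$, both for Euclidean norms and for the block norm $\max_i|\cdot_i|$. Moreover, $|D_T^s-S_T\psi|\le C(1+s^2T)$.
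\end{lemma}

\begin{proof}
Split $\zeta_j=\zeta_j^u+\zeta_j^s$ at $x_{j+1}$ and set
\[
(R\zeta)_i=\sum_{j<i}DF^{i-1-j}(x_{j+1})\zeta_j^s-\sum_{i\le j<T}\big(DF^{j+1-i}|_{E^u_{x_i}}\big)^{-1}\zeta_j^u .
\]
Substitution gives $BR=I$. By (H1), the blocks of $R$ have norm at most $C\vartheta^{|i-j|}$, which gives both norm bounds. It follows that $\Sigma\succeq C_0^{-2}I$, and so $0\le D_T^s-D_T^0\le nC_0^2s^2/2$.

Lemma~\ref{lem:det}(i) gives $D_T^0\ge\log|\det M_T|_{E^u}|=S_T\psi$. Conversely, the quadratic form $\sum_i|M_iu|^2$ is at most $C|M_Tu|^2$ on $E^u$ and at most $C|u|^2$ on $E^s$. The angle between these spaces is bounded below. Fischer's inequality now gives $D_T^0\le S_T\psi+C$.
\end{proof}

\section{Proofs for the Acceptance Probability}\label{app:accept}

We first compare $w$ with its linear counterpart $w_0$, and then evaluate $w_0$.

\subsection{Bound $|\log w-\log w_0|$}

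\begin{lemma}\label{lem:lin}
Along every admissible sequence, $\log w=\log w_0+o(T)$.
\end{lemma}

\begin{proof}
The horizon is arbitrary, so some noise values will be large. We truncate them and then account for the truncated times.

Choose $M$ with $M/\ell\to\infty$, slowly enough that $\sigma^\alpha M^2/\rho\to0$ under (R1), or $\sigma M\to0$ under (R2). Write
\[
r_i/\sigma=Z_i+e_i(\xi_i),\qquad e_i(u)=A_iu-\big(F(x_i+\sigma u)-F(x_i)\big)/\sigma .
\]
Let $\pi$ be the projection onto the ball of radius $M$ in $\R^d$. Put $\mathbf e(\xi)=(e_i(\pi\xi_i))_{i<T}$ and $\tilde Z=Z+\mathbf e(\xi)$. With $\beta=H(\sigma M)^\alpha$, the map $\mathbf e$ vanishes at $0$, is $\beta$-Lipschitz, and has blocks of norm at most $\beta M$. For $J\subset\{0,\dots,T-1\}$, let $\Pi_J$ set the blocks in $J$ to zero.

\emph{Step 1: the truncated residual.} We claim that, uniformly in $J$,
\begin{align}
\PP(\|\Pi_J\tilde Z\|\le\rho)&\le e^{o(T)}\,\PP(\|\Pi_JZ\|\le\rho),\label{eq:up}\\
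\PP\big(\|\tilde Z\|\le\rho,\ \max_i|\xi_i|\le M\big)&\ge e^{-o(T)}w_0 .\label{eq:low}
\end{align}
Let $\mathcal Q$ be the cube in $\R^N$ of half-width $M/(2\sqrt d)$. Since $M\to\infty$, (G1) gives
\begin{equation}\label{eq:cube}
\PP(\xi\in A\cap\mathcal Q)\ge e^{-o(T)}\PP(\xi\in A)
\end{equation}
for all closed symmetric convex $A$.

Under (R1), $\|\tilde Z-Z\|\le\beta M=\eta\rho$ with $\eta\to0$. Then \eqref{eq:up} follows from (G3). The event in \eqref{eq:low} contains $\{\|Z\|\le(1-\eta)\rho,\ \xi\in\mathcal Q\}$, so \eqref{eq:low} follows from \eqref{eq:cube} and (G3).

Under (R2), let $\Psi(\xi)=\xi+R\mathbf e(\xi)$, so that $\tilde Z=B\Psi(\xi)$. In the norm $|\Gamma^{-1/2}\cdot|$, the map $\Psi-\mathrm{id}$ vanishes at $0$ and is $\eta$-Lipschitz, where $\eta=\gamma C_0\beta\to0$. Thus $\Psi$ is a bi-Lipschitz bijection. It changes this norm by a factor in $[1-\eta,1+\eta]$, and its Jacobian lies in $[(1-\eta)^N,(1+\eta)^N]$. Put $k_\eta=((1+\eta)/(1-\eta))^N=e^{o(T)}$. The density of $\Psi(\xi)$ is then at most $k_\eta$ times that of $(1+\eta)\xi$, and at least $k_\eta^{-1}$ times that of $(1-\eta)\xi$. Hence
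\[
k_\eta^{-1}\PP(\xi\in A)\le\PP(\Psi(\xi)\in A)\le k_\eta\PP(\xi\in A)
\]
for every closed symmetric convex $A$. This gives \eqref{eq:up}. If $\Psi(\xi)\in\mathcal Q$, then $\max_i|\xi_i|\le M/2+C_0\beta M\le M$. Taking $A=\{\zeta:\|B\zeta\|\le\rho\}\cap\mathcal Q$ and using \eqref{eq:cube} gives \eqref{eq:low}.

\emph{Step 2: removing the truncation.} On the event in \eqref{eq:low} we have $r/\sigma=\tilde Z$, so $w\ge e^{-o(T)}w_0$.

For the upper bound, put $\delta=1/M$ and $J(\xi)=\{i<T:|\xi_i|>M\}$. When $J(\xi)=J$, we have $\Pi_Jr/\sigma=\Pi_J\tilde Z$. When $|J(\xi)|>\delta T$, we have $|\xi|^2>MT$. Therefore
\begin{equation}\label{eq:sum}
w\le\PP(|\xi|^2>MT)+e^{o(T)}\sum_{|J|\le\delta T}\PP(\|\Pi_JZ\|\le\rho).
\end{equation}
The coordinates of $Z$ have bounded variance, so (G1) gives $w_0\ge e^{-C\ell T}$. By (G4) and $M/\ell\to\infty$, the first term in \eqref{eq:sum} is $o(w_0)$.

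For a term of the sum, require in addition that each of the $d|J|$ omitted coordinates of $Z$ be at most $\delta\rho$ in absolute value. By (G1) and (G3),
\[
(c\delta\rho)^{d|J|}\,\PP(\|\Pi_JZ\|\le\rho)\le\PP(\|Z\|\le(1+\delta)\rho)\le(1+\delta)^Nw_0 .
\]
There are at most $(e/\delta)^{\delta T}$ terms. Since $\delta\ell\to0$ and $\delta\log(1/\delta)\to0$, the sum is at most $e^{o(T)}w_0$.
\end{proof}

\subsection{Bound $|\log w_0-\log v+D_T^\rho|$}

\begin{lemma}\label{lem:ball}
For every $\varepsilon>0$ there are $\rho_0,T_0$ such that $|\log w_0-\log v+D_T^\rho|\le\varepsilon T$ for all $\rho<\rho_0$, $T\ge T_0$ and $x\in K$.
\end{lemma}

\begin{proof}
Let $\tilde D^s=\frac12\log\det(s^2I+B\Gamma B^\top)-\frac12\log\det\Gamma$. Sylvester's identity gives
\[
e^{2\tilde D^s}=s^{-2d}\det(s^2\Gamma^{-1}+B^\top B).
\]
Comparing $\Gamma^{-1}$ with $\gamma^{\pm1}I$ yields
\[
D_T^{s/\sqrt\gamma}-\tfrac d2\log\gamma\le\tilde D^s\le D_T^{s\sqrt\gamma}+\tfrac d2\log\gamma .
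\]
By Lemma~\ref{lem:det}(iii), for each fixed $t>0$,
\begin{equation}\label{eq:slow}
\tilde D^{t\rho}=D_T^\rho+o(T)\qquad\text{as }\rho\to0,\ T\to\infty .
\end{equation}
Fix $a\in(0,1)$, and let $g$ be an independent standard Gaussian in $\R^n$. Bounding a Gaussian density by its maximum gives
\[
w_0\,\PP(|g^{(1)}|\le1/a)^n\le\PP(\|Z+a^2\rho g\|\le(1+a)\rho)\le(1+a)^n\,v\,e^{-\tilde D^{a^2\rho}} .
\]
For the lower bound, let $u$ be uniform on the unit ball of $\|\cdot\|$. By (G2) and Jensen's inequality,
\[
w_0\ge\PP(\|Z+\rho g/a\|\le\rho)\ge v\,e^{-\tilde D^{\rho/a}}\,\E e^{-a^2|u|^2/2}\ge v\,e^{-\tilde D^{\rho/a}}e^{-a^2\E|u|^2/2}.
\]
Each coordinate of $u$ is log-concave and, by permutation symmetry, has first absolute moment at most $1$. For log-concave variables $\E X^2\le C(\E|X|)^2$ with an absolute constant \cite{borell}, so $\E|u|^2\le Cn$. Now choose $a$ small and apply \eqref{eq:slow}.
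\end{proof}

Theorem~\ref{thm:accept} follows from Lemmas~\ref{lem:lin} and~\ref{lem:ball}.

\section{Proofs for Theorem~\ref{thm:var} and Theorem~\ref{thm:zero}}\label{app:general}

We first transfer statements about the clean orbit to the sample.

\begin{lemma}\label{lem:transfer}
With $Q_\C$-probability at least $1-e^{-T}$,
\[
W_1(m_T(y),m_T(x))\le C\sigma\sqrt\ell,\qquad
\chi_T(y)\le\frac{D_T^s(x)}T+\frac{C(\sigma\sqrt\ell)^\alpha}{s}\quad\text{for all }s>0 .
\]
\end{lemma}

\begin{proof}
Put $a_0=\min\{1,\rho/(1+L\sqrt d)\}$. Since $F$ is $L$-Lipschitz,
\begin{equation}\label{eq:inner}
\xi\in[-a_0,a_0]^N\ \Longrightarrow\ y\in\C .
\end{equation}
By (G1), $Q(\C)\ge e^{-C\ell T}$. Then (G4) gives $|\xi|^2\le C'\ell T$ with conditional probability at least $1-e^{-T}$. This proves the first bound.

Let $B(y)$ and $D_T^s(y)$ be built from the matrices $DF(y_i)$. Lemma~\ref{lem:det}(i) gives $T\chi_T(y)\le D_T^s(y)$. The gradient of $\frac12\log\det(s^2I+BB^\top)$ in $B$ is $(s^2I+BB^\top)^{-1}B$, which has operator norm at most $1/(2s)$. The trace norm of $B(y)-B(x)$ is at most $dH\sigma^\alpha\sum_{i<T}|\xi_i|^\alpha\le CT(\sigma\sqrt\ell)^\alpha$. The second bound follows.
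\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
The number $\kappa$ is finite because $I$ has a zero and $\chi$ is bounded. Put $\varepsilon'=\varepsilon/10$ and choose $\nu_0\in\mathcal M_{\varepsilon'}$. Take $\rho_0$ so small that Lemma~\ref{lem:ball} holds with $\varepsilon'$ and that $\int\varphi_\rho\,d\nu_0\le\chi(\nu_0)+\varepsilon'$ for $\rho<\rho_0$. For such a fixed $\rho$, Lemmas~\ref{lem:thouless}, \ref{lem:lin} and~\ref{lem:ball} give
\[
|\log w-\log v+S_T\varphi_\rho|\le(\varepsilon'+o(1))T,\qquad
\kappa\le\inf_\nu\Big\{I(\nu)+\int\varphi_\rho\,d\nu\Big\}\le\kappa+2\varepsilon' .
\]
Varadhan's lemma gives (a). In particular, $Q(\C)\ge v\,e^{-(\kappa+3\varepsilon'+o(1))T}$.

For $\eta>0$, let $\mathcal A=\{\nu:W_1(\nu,\mathcal M_\varepsilon)\ge\eta\}$. On this closed set, $I(\nu)+\int\varphi_\rho\,d\nu\ge\kappa+\varepsilon$. By \eqref{eq:varadhan}, $Q_\C(m_T(x)\in\mathcal A)\le e^{-(6\varepsilon'-o(1))T}$. The pointwise bound on $w$ also gives
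\[
Q_\C\big(S_T\varphi_\rho>(\kappa+5\varepsilon')T\big)\le e^{-(\varepsilon'-o(1))T}.
\]
Lemma~\ref{lem:transfer} with $s=\rho$ now gives (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Fix $\varepsilon>0$. The matrices $DF^i(x^\circ)$ grow subexponentially. By Lemma~\ref{lem:det}(i), some multiple $m$ of the period satisfies $D_m^0(x^\circ)<\varepsilon m$ and $\|DF^m(x^\circ)\|_\op<e^{\varepsilon m}$. By continuity there is $\delta>0$ such that, on the $\delta$-ball about $x^\circ$, the map $F^m$ is $e^{\varepsilon m}$-Lipschitz and $D_m^\rho\le\varepsilon m$ for all $\rho\le\delta$.

If $|x-x^\circ|\le\delta e^{-\varepsilon T}$, then $F^{jm}x$ stays in this ball for $jm\le T$. Subadditivity gives $D_T^\rho(x)\le\varepsilon T+Cm$. Hence
\[
\int e^{-D_T^\rho}d\mu\ge c\,\delta^ke^{-(k+1)\varepsilon T-Cm}.
\]
By Theorem~\ref{thm:accept}, $Q_\C(D_T^\rho(x)>(k+2)\varepsilon T)\le e^{-\varepsilon T+o(T)}$. Apply Lemma~\ref{lem:transfer} with $s=\rho$. Its error term tends to zero by (R1), and $\varepsilon$ is arbitrary.
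\end{proof}

\section{Proofs for Hyperbolic Attractors}\label{app:hyp}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Theorem~\ref{thm:accept} and Lemma~\ref{lem:hyp} give $w=v\,e^{-S_T\psi+o(T)}$. Varadhan's lemma and (H3) give (b). By \eqref{eq:tilt} with $f=\psi$, the measure $m_T(x)$ lies in any fixed neighborhood of $\mu_2$ outside an event of exponentially small $Q_\C$-probability. Lemmas~\ref{lem:hyp} and~\ref{lem:transfer} then give $W_1(m_T(y),m_T(x))=o(1)$ and, for fixed $s$,
\[
\chi_T(y)\le\int\psi\,dm_T(x)+Cs^2+o(1).
\]
Taking $s$ small proves (a).

The equivalence in (c) is (H2), and distinct ergodic measures are mutually singular. Suppose that $\mu_2\ne\mu$. Then (H3) gives $h(\mu_2)<\chi(\mu_2)$. Uniqueness of the equilibrium state of $-2\psi$ gives
\[
\chi(\mu_2)<2\chi(\mu_2)-h(\mu_2)<2\chi(\mu)-h(\mu)=\chi(\mu).
\]
Finally, if $\nu$ is the invariant measure on a periodic orbit, then $\chi(\mu_2)\le2\chi(\mu_2)-h(\mu_2)\le2\chi(\nu)$.
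\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
Theorem~\ref{thm:two}(a) gives $P^*(\mathcal G)\le Q_\C(\mathcal G)\le e^{-cT}$, and the first bound follows. Data processing gives $\KL(P\|Q_\C)\ge P(\mathcal G)\log(1/Q_\C(\mathcal G))-\log2$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Step 1: the typical residual.} We have $\E\|r/\sigma-Z\|^2\le C\sigma^{2\alpha}$ and $\operatorname{Var}(|Z|^2\mid x)\le Cn$. The ergodic theorem gives $n^{-1}\operatorname{tr}\Sigma\to\rho_c^2$. Hence $\|r\|/\sigma\to\rho_c$ and $m_T(y)\to\mu$ in $Q$-probability. This proves (a) and the first claim in (b).

\emph{Step 2: the choice of $s$.} For $\theta\ge0$ and invariant $\nu$, define
\[
k_\nu(\theta)=\lim_T\frac1{2T}\int\log\det(I+\theta\Sigma)\,d\nu .
\]
For $\theta=s^{-2}$ this equals $\int\varphi_s\,d\nu-d\log s$, so it is continuous in $\nu$. The functions under the limit have uniformly bounded second derivatives in $\theta$, and their first derivatives lie in $[0,d/(2\theta)]$. Thus $k_\nu'(\theta)$ exists, is jointly continuous in $(\nu,\theta)$, and obeys the same bound. Also $k'_\mu(0)=d\rho_c^2/2$.

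Since $\E[e^{-\theta|Z|^2/2}\mid x]=\det(I+\theta\Sigma)^{-1/2}$, Varadhan's lemma gives
\[
\Lambda(\theta):=\lim_T\frac1T\log\E e^{-\theta|Z|^2/2}=\max_\nu\{-I(\nu)-k_\nu(\theta)\}.
\]
The maximizer is unique. It is $\nu_s$ for $\theta=s^{-2}$, and $\mu$ for $\theta=0$. By compactness and upper semicontinuity, it depends continuously on $\theta$. The envelope theorem shows that $\Lambda$ is $C^1$ on $[0,\infty)$, with $\Lambda'=-k_\nu'$ at the maximizer. Therefore $-\Lambda'$ passes continuously from $d\rho_c^2/2$ at $0$ to $0$ at infinity. For $\rho<\rho_c$, choose $\theta=s^{-2}>0$ with
\begin{equation}\label{eq:theta}
-\Lambda'(\theta)=d\rho^2/2 .
\end{equation}

\emph{Step 3: concentration.} Tilt the law of $(x,Z)$ by $e^{-\theta|Z|^2/2}$. Since $\Lambda$ is differentiable at $\theta$, Chernoff's bound gives $|Z|^2/n\to\rho^2$ in probability under the tilted law. Undoing the tilt shows that, for each fixed $\eta>0$,
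\[
\PP(|Z|^2\le(1+\eta)\rho^2n)\ge(1-o(1))\,e^{\theta(1-\eta)\rho^2n/2}\,\E e^{-\theta|Z|^2/2}.
\]
Apply (G3) conditionally on $x$ and let $\eta\downarrow0$. This gives
\[
\int w_0\,d\mu\ge e^{\theta\rho^2n/2-o(T)}\int\det(I+\theta\Sigma)^{-1/2}d\mu .
\]
Markov's inequality gives the pointwise bound $w_0\le e^{\theta\rho^2n/2}\det(I+\theta\Sigma)^{-1/2}$. By Lemmas~\ref{lem:thouless} and~\ref{lem:lin}, it follows that
\[
\frac{w(x)}{Q(\C)}\le e^{o(T)}\frac{e^{-S_T\varphi_s(x)}}{\int e^{-S_T\varphi_s}d\mu}.
\]
Now \eqref{eq:tilt} and Lemma~\ref{lem:transfer} prove (b).

\emph{Step 4: exceptional tolerances.} Take two periodic orbits on which $\psi$ has different averages. Let $\omega_1,\omega_2$ be subsequential limits of the eigenvalue distributions of $\Sigma$ along them. These are probability measures on $[C_0^{-2},(1+L)^2]$. The difference of the two averages of $\varphi_s$ is $\Delta(s^2)$, where
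\[
\Delta(u)=\frac d2\int\log(u+t)\,d(\omega_1-\omega_2)(t).
\]
This function is analytic near $[0,\infty)$. It is also analytic at infinity, because $\omega_1-\omega_2$ has total mass zero. By Lemma~\ref{lem:hyp}, $\Delta(0)\ne0$. So $\Delta$ has finitely many positive zeros. By (H2), $\nu_s=\mu$ requires $\Delta(s^2)=0$, and by \eqref{eq:theta} each $s$ corresponds to one $\rho$. This proves (c).
\end{proof}

\section{Proof for Theorem~\ref{thm:local}}\label{app:local}

\begin{proof}
Each $P_z$ satisfies $P_z(\C)\ge b$, and hence so does $P^{\mathrm{loc}}$. Draw $(x,z)$ from $Q$ and then draw $y\sim P_z$. Let $X=(F^ix)_{i\le T}$. We have $\E|z-X|^2\le(\gamma+1)\bar\sigma^2N$, so it remains to bound $\E|y-z|^2$.

By \eqref{eq:pstar}, $P_z\le Q(\cdot\mid z)+Q(\cdot\mid z,\C)$ as measures. The first term contributes $\bar\sigma^2N$. For the second, let $P'(dz,dy)=Q(dz)\,Q(dy\mid z,\C)$. Its divergence from the $Q$-law of $(z,y)$ is $\E\log(1/q_z)$. The Donsker--Varadhan inequality gives
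\[
\E_{P'}\frac{|y-z|^2}{4\bar\sigma^2}\le\E\log\frac1{q_z}+\log\E e^{|g|^2/4}=\E\log\frac1{q_z}+\frac N2\log2 .
\]
By Jensen's inequality, $\E\log(1/q_z)\le\E[-\log Q(\C\mid x,z)]$.

Under $Q$, given $(x,z)$, the noise $\xi$ is Gaussian with covariance $(\Gamma^{-1}+\sigma^2\bar\sigma^{-2}I)^{-1}$. This matrix lies between $(\gamma+1)^{-1}I$ and $\gamma I$. The conditional mean $\bar\xi$ satisfies $\E|\bar\xi|^2\le\gamma N$. Integrating the conditional density over the cube in \eqref{eq:inner} gives
\[
Q(\C\mid x,z)\ge(2a_0)^N(2\pi\gamma)^{-N/2}\exp\big(-(\gamma+1)(|\bar\xi|^2+N)\big).
\]
Hence $\E\log(1/q_z)\le CN\ell$. Since $N\le2dT$, the result follows.
\end{proof}

\section{Discussion}\label{app:discussion}

\subsection{Soft Penalties}

Residual guidance often targets $Q$ reweighted by $e^{-|r|^2/(2\tau^2)}$ in place of $\mathbf 1_\C$. Theorem~\ref{thm:accept} also holds for this weight, with $v=\rho^n(\det\Gamma)^{-1/2}$. Indeed, the linearized weight has conditional mean $v\,e^{-\tilde D^\rho}\ge e^{-C\ell T}$, to which \eqref{eq:slow} applies. To justify the linearization, take $p=2$ and write
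\[
e^{-|r|^2/(2\tau^2)}=\int_0^\infty\mathbf 1\{\|r\|\le\tau\sqrt u\}\,\frac n2e^{-nu/2}\,du .
\]
The indicator increases in $u$. Deleting $u<u_0$ therefore changes the conditional mean by a factor of at most $e^{nu_0/2}$, in both the linear and the nonlinear model. Deleting $u>C'\ell$ changes it by at most $e^{-C'n\ell/2}$, which is negligible for large $C'$. Every choice of $u\in[u_0,C'\ell]$ gives an admissible sequence, so Lemma~\ref{lem:lin} holds uniformly on this range. Finally let $u_0\downarrow0$.

The proof of Lemma~\ref{lem:transfer} needs only a weight in $[0,1]$ with mean at least $e^{-C\ell T}$. Theorems~\ref{thm:zero} and~\ref{thm:two} therefore hold for the soft weight as well.

\subsection{Limitations}
\begin{enumerate}[leftmargin=*]
\item The results concern population optima and models close to them. We do not analyze neural network training, or the number of oracle calls needed to learn $P^*$ or $P^{\mathrm{loc}}$.
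\item The errors are Gaussian and independent of the orbit, and the exact constraint $\tau=0$ is outside our regimes.
\item The bias is a long-horizon effect of a selective test. If $Q(\C)$ stays bounded below, then $Q_\C\le Q/Q(\C)$, and conditioning cannot change a deterministic limit of $m_T(y)$. The Kuramoto--Sivashinsky experiments of \cite{huan} use $64$ time points, $Q(\C)\ge0.39$ and a different corruption, so our results do not conflict with the histogram errors reported there.
\end{enumerate}

\end{document}
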